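\documentclass[11pt]{article}
\usepackage[a4paper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\zb}{\mathbf{z}}
\newcommand{\sbf}{\mathbf{s}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\ab}{\mathbf{a}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\Ab}{\mathbf{A}}
\newcommand{\Kb}{\mathbf{K}}
\newcommand{\ws}{\mathsf{w}}
\newcommand{\Ps}{\mathsf{P}}
\newcommand{\Rs}{\mathsf{R}}
\newcommand{\hs}{\mathsf{h}}
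\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\sg}{\mathrm{sg}}

\title{A Short Proof of Spectral Convergence for Sparsity-Aware Projection-Assisted Embedding of High-Dimensional Noisy Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the spectral convergence theorem of Hu, Ding and Kang for SPASE, a method that screens the coordinates of high-dimensional noisy data by their empirical energy and then computes a kernel spectral embedding. We first bound the distortion of pairwise distances one coordinate at a time, which makes it unnecessary to estimate the selected dimension or to separate signal-to-noise regimes. We then compare the noisy kernel matrix directly with the population operator, using one algebraic identity in place of three successive eigenvector perturbations. Only textbook results are quoted. The argument recovers the whole theorem, including its extension to general kernels. It also gives slightly more: the eigenfunction bound is linear in the distance error instead of involving its square root, and no lower bound on the basis coefficients is needed.
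\end{abstract}

\section{Introduction}

Kernel spectral methods describe a dataset by the leading eigenvectors of a matrix of affinities. Since the affinities are functions of pairwise distances, they are vulnerable to noise that accumulates over many coordinates. If the signal is compressible in a known basis, much of this noise can be removed beforehand by discarding the coordinates of low variance. Hu, Ding and Kang \cite{HDK} developed this idea into a method called SPASE, for observations
\begin{equation}\label{eq:model}
\xb_i=\sbf_i+\zb_i\in\R^p,\qquad 1\le i\le n,
\end{equation}
with signals $\sbf_i$ on a low-dimensional manifold and additive noise $\zb_i$. Their main result \cite[Theorem~3.8]{HDK} bounds the distance between the eigenpairs computed by SPASE and those of an integral operator determined by the law of the signal. It applies even when the total noise energy far exceeds that of the signal.

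Our purpose is to prove this theorem by a simpler argument. Section~\ref{sec:related} reviews the earlier work, and Section~\ref{sec:overview} explains where the simplification comes from.

\subsection{Some Related Works}\label{sec:related}

For noiseless samples, the convergence of the spectrum of a kernel matrix to that of an integral operator is classical \cite{KG}. When the kernel is positive semidefinite, the matrix has the same nonzero eigenvalues as an empirical covariance operator in feature space, so the question reduces to concentration in a Hilbert space. We use this device in the form developed by Zwald and Blanchard \cite{ZB}, Smale and Zhou \cite{SZ}, and Rosasco, Belkin and De Vito \cite{RBD}. Uniform bounds and finer expansions can be found in \cite{ZXS,BP,SW}. For high-dimensional noisy samples, kernel matrices were studied by El Karoui \cite{EK}. Ding and Ma \cite{DM} proved convergence of eigenvalues and eigenfunctions with a quantile bandwidth when the signal dominates the noise.

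Screening coordinates by their sample variance was analyzed by Johnstone and Lu \cite{JL} for sparse principal component analysis; see also \cite{PJ}. From that literature we borrow the idea of enclosing the random selected set between two deterministic sets. Charging each coordinate separately for being kept or discarded is familiar from wavelet thresholding \cite{DJ}.

The only proof of \cite[Theorem~3.8]{HDK} that we know is the original one, in \cite[Appendix~C]{HDK}. Its first half establishes two-sided decay of the ordered signal variances and deduces the order of the selected dimension. An exchange argument between the empirical and population rankings then bounds the error in the signal subspace, and this is converted into a distance bound, with separate cases according to the noise level. Its second half passes from the noisy kernel matrix to a clean matrix with an empirical bandwidth, then to a clean matrix with the population bandwidth, and finally to the operator. Each passage has its own eigenvector perturbation bound, taken from \cite{DM}, and large perturbations require a further case.

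\subsection{An Overview of Main Results and Contributions}\label{sec:overview}

We replace each half of that proof by a direct estimate. For the first half, let $\rho_j$ be the standard deviation of the signal in the $j$th basis direction. Sparsity with exponent $q$ enters only through the inequality $\sum_j\rho_j^q\lesssim\log n$. We show that direction $j$, whether kept or discarded, changes a squared distance by at most $\psi_n\rho_j^q$ up to logarithms, where $\psi_n$ is the rate in \cite{HDK}. Summing over $j$ proves Theorem~\ref{thm:dist} at all noise levels at once. The selected dimension, the comparison of rankings and the subspace error do not appear.

For the second half, Mercer's theorem turns the population operator into a diagonal operator $\Gamma$ on $\ell^2$. Let $\Ab$ be the normalized \emph{noisy} kernel matrix, and let $\cT:\R^n\to\ell^2$ have as columns the feature vectors of the \emph{clean} samples, divided by $\sqrt n$. Then
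\begin{equation}\label{eq:key}
\Gamma\cT-\cT\Ab=(\Gamma-\cT\cT^*)\cT+\cT(\cT^*\cT-\Ab).
\end{equation}
The first term is a sampling error, and the second is controlled by the errors in the kernel entries. Thus $\cT$ maps each eigenvector of $\Ab$ to an approximate eigenvector of a diagonal operator, whose coordinates can be read off. This last step is the one-vector form of the residual bound of Davis and Kahan \cite{DK}, and it takes one line. No intermediate eigenvectors or empirical eigengaps are needed, and the perturbation need not be small. The outcome is Theorem~\ref{thm:main}, in which the term $\psi_n^{1/2}$ of \cite{HDK} improves to $\psi_n$.

Several elementary steps are shared with \cite{HDK} and are proved again here. They are the concentration of the energies and of the noise coordinates, the lower bound on $\rho_j$ for a selected direction (used there only at high noise), the comparison of quantiles, and the Cauchy--Schwarz bound on an empirical eigenfunction.

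\subsection{Organization and Notations}

Section~\ref{sec:method} recalls the method, and Section~\ref{sec:main} gives the assumptions and results. Appendix~\ref{sec:proofs} contains all the proofs and the extension to general kernels. The textbook results that we quote are stated in Appendix~\ref{sec:tools}.

\medskip
\noindent{\bf Conventions.}
Let $[n]=\{1,\dots,n\}$ and $L=\log n$, and take $n$ sufficiently large throughout. The relation $a\lesssim b$ means $a\le Cb$ for a deterministic constant $C$ that is independent of $n$, of the noise level and of all indices; $a\asymp b$ means $a\lesssim b\lesssim a$. An event holds \emph{with high probability} if, for each $D>0$, its probability is at least $1-n^{-D}$ for large $n$. We write $X\prec Y$ if, for each $\epsilon>0$, $X\le n^\epsilon Y$ with high probability. The sub-Gaussian norm is $\|Y\|_\sg=\inf\{t>0:\E e^{Y^2/t^2}\le2\}$. The operator and Hilbert--Schmidt norms are $\|\cdot\|$ and $\|\cdot\|_{\mathrm{HS}}$.

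\section{Methodology}\label{sec:method}

This section recalls the two stages of SPASE from \cite[Section~2]{HDK}. The method has three fixed parameters: an integer $s\ge1$, a threshold $\tau>0$ and a quantile level $\omega\in(0,1)$.

\subsection{Adaptive Sparse Projection}

Fix an orthonormal basis $\{\ws_j\}_{j\in[p]}$ of $\R^p$, and let $\bar\xb$ be the sample mean. The empirical energies and the selected set are
\[
E_j=\frac1n\sum_{i=1}^n\bigl(\ws_j^\top(\xb_i-\bar\xb)\bigr)^2,
\qquad
\cI=\{j\in[p]:E_j\ge(1+\tau)\widehat\sigma^2\},
\]
where $\widehat\sigma^2$ is the mean of the $s$ smallest energies. Let $\Ps$ be the matrix with columns $\ws_j$, $j\in\cI$. Thus $\|\Ps^\top\xb\|_2^2=\sum_{j\in\cI}(\ws_j^\top\xb)^2$, which is zero if $\cI$ is empty.

\subsection{Spectral Embedding after Projection}

The bandwidth is $h_n=\inf\{t\ge0:G_n(t)\ge\omega\}$, where $G_n$ is the empirical distribution function of the $\binom n2$ numbers $\|\Ps^\top(\xb_i-\xb_j)\|_2^2$, $i<j$. Set
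\[
\widehat k(\xb,\xb')=\exp\left(-\frac{\|\Ps^\top(\xb-\xb')\|_2^2}{h_n}\right),
\qquad
\Kb_n=\bigl(\widehat k(\xb_i,\xb_j)\bigr)_{i,j\in[n]}.
\]
Let $\lambda_1\ge\dots\ge\lambda_n\ge0$ be the eigenvalues of $\Ab=n^{-1}\Kb_n$, with orthonormal eigenvectors $\ub_i=(u_{ij})_{j\in[n]}$. The empirical eigenfunctions are
\[
\widehat\phi_i^{(n)}(\xb)=\frac1{\lambda_i\sqrt n}\sum_{j=1}^n\widehat k(\xb,\xb_j)\,u_{ij},\qquad\xb\in\R^p.
\]
As in \cite[Appendix~C.2]{HDK}, we put $\widehat k\equiv0$ if $h_n=0$, and $\sqrt{\lambda_i}\,\widehat\phi_i^{(n)}\equiv0$ if $\lambda_i=0$.

\section{Main Results}\label{sec:main}

We list the hypotheses in Section~\ref{sec:ass}. The distance bound follows in Section~\ref{sec:dist}, and the main theorem in Section~\ref{sec:spec}.

\subsection{Notations and assumptions}\label{sec:ass}

We retain only those hypotheses on the model \eqref{eq:model} that the proof uses.

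\begin{assumption}\label{ass:signal}
The signals are $\sbf_i=\Rs_r\sbf_i^0$, where $\Rs_r\in\R^{p\times r}$ is deterministic with orthonormal columns, and the $\sbf_i^0$ are i.i.d.\ with law $\mu$ on $\R^r$. Neither $r$ nor $\mu$ depends on $n$. The law $\mu$ has compact support, no atoms, and a positive definite covariance matrix $\Sigma$.
\end{assumption}

Write $\mu_s$ for the law of $\sbf_i$ and $\cS\subset\R^p$ for its support.

\begin{assumption}\label{ass:noise}
The vectors $\zb_i$ are independent of each other and of the signals. They have mean zero and covariance $\sigma^2\mathbf I_p$, where $\sigma$ may depend on $n$ arbitrarily. For some constants $C_0,\alpha>0$, we have $\|\ab^\top\zb_i\|_\sg\le C_0\sigma\|\ab\|_2$ for all $\ab\in\R^p$, and $p\asymp n^\alpha$.
\end{assumption}

Let $\ab_j=(a_{j1},\dots,a_{jr})^\top=\Rs_r^\top\ws_j$ collect the coefficients of the signal directions along $\ws_j$.

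\begin{assumption}\label{ass:sparse}
There are constants $q\in(0,2)$ and $C_1>0$ such that, for all $k\in[r]$ and $j\in[p]$, the $j$th largest of $|a_{1k}|,\dots,|a_{pk}|$ is at most $C_1j^{-1/q}$.
\end{assumption}

\begin{remark}\label{rem:ass}
These conditions follow from Assumptions~3.1--3.3 of \cite{HDK}, under the standing conventions of \cite[Remark~C.2]{HDK} that $\mu$ is fixed and that the noise entries have sub-Gaussian norm $\lesssim\sigma$. There, $\mu$ has a density bounded above and below on a compact manifold of positive dimension. Hence it has no atoms, and $\cS$ is the entire embedded manifold. The noise entries are independent there, which gives the bound on $\ab^\top\zb_i$ \cite[Proposition~2.6.1]{Ver}. Finally, Assumption~\ref{ass:sparse} is the upper half of the two-sided sparsity condition in \cite{HDK}.
\end{remark}

\subsection{Recovery of Pairwise Distances}\label{sec:dist}

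With $\bar q=\max\{q,1\}$, define the rate
\begin{equation}\label{eq:psi}
\psi_n=p^{1-2/q}+\sigma^{2-q}+\sigma^{2-\bar q}.
\end{equation}
The eigenfunctions will be evaluated at points of $\cS$, so we treat such points as observations with zero noise. Accordingly, let
\[
\cD=\{(\xb_i,\sbf_i):i\in[n]\}\cup\{(\sbf,\sbf):\sbf\in\cS\}
\]
be the set of points paired with their clean versions, and let
\[
\Delta_n=\sup_{(\xb,\sbf),(\xb',\sbf')\in\cD}
\Bigl|\|\Ps^\top(\xb-\xb')\|_2^2-\|\sbf-\sbf'\|_2^2\Bigr|.
\]

\begin{theorem}[Recovery of distances]\label{thm:dist}
Under Assumptions~\ref{ass:signal}--\ref{ass:sparse}, with high probability $\Delta_n\lesssim L^{2+2/q}\psi_n$. In particular, $\Delta_n\prec\psi_n$.
\end{theorem}

\begin{remark}\label{rem:rate}
Formula \eqref{eq:psi} has the same order as the piecewise rate in \cite[(3.13)]{HDK}, so Theorem~\ref{thm:dist} contains \cite[Theorem~3.6]{HDK}. Indeed, with $\Theta=\operatorname{tr}\Sigma\asymp1$, that rate is
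\[
\begin{cases}
2(\sigma^2/\Theta)^{1-q/2}+\sigma(\Theta/\sigma^2)^{(\bar q-1)/2},&\text{if }\sigma\gtrsim p^{-1/q},\\[0.5ex]
p^{1-2/q}+p\sigma^2/\Theta+\sigma p^{1-1/\bar q},&\text{if }\sigma\lesssim p^{-1/q}.
\end{cases}
\]
In the first case $p^{1-2/q}\lesssim\sigma^{2-q}$, so both rates have order $\sigma^{2-q}+\sigma^{2-\bar q}$. In the second case $\sigma^{2-q}$ and $p\sigma^2$ are $\lesssim p^{1-2/q}$. The remaining terms, $\sigma^{2-\bar q}$ and $\sigma p^{1-1/\bar q}$, both equal $\sigma$ if $q\le1$ and are both $\lesssim p^{1-2/q}$ if $q>1$.
\end{remark}

\subsection{Convergence of Spectral Embedding}\label{sec:spec}

Let $G$ be the distribution function of $\|\sbf_1-\sbf_2\|_2^2$, and let $\hs=\inf\{t\ge0:G(t)\ge\omega\}$. Since $\mu$ has no atoms, $G(0)=0$ and therefore $\hs>0$. The population kernel and its operator on $L^2(\mu_s)$ are
\[
k(\sbf,\sbf')=\exp\left(-\frac{\|\sbf-\sbf'\|_2^2}{\hs}\right),
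\qquad
(\widetilde{\mathcal K}g)(\sbf)=\int_\cS k(\sbf,\sbf')g(\sbf')\,\mu_s(\mathrm d\sbf').
\]
Let $\gamma_1\ge\gamma_2\ge\dots\ge0$ be the eigenvalues of $\widetilde{\mathcal K}$, with orthonormal eigenfunctions $\widetilde\phi_i$, taken continuous when $\gamma_i>0$. The $i$th eigengap is $g_i=\min_{m\ne i}|\gamma_m-\gamma_i|$. Because $\Rs_r$ is an isometry, $G$, $\hs$, $\gamma_i$ and $g_i$ do not depend on $n$.

\begin{theorem}[Spectral convergence]\label{thm:main}
Let Assumptions~\ref{ass:signal}--\ref{ass:sparse} hold. Suppose that near $\hs$ the function $G$ has a density $\nu$, which is continuous and positive at $\hs$. Put $\varepsilon_n=\min\{\psi_n,1\}+n^{-1/2}$. Then
\[
\max_{i\in[n]}|\lambda_i-\gamma_i|\prec\varepsilon_n.
\]
Moreover, there are data-dependent signs $\theta_i\in\{-1,1\}$ such that, simultaneously for all $i\in[n]$ with $g_i>0$,
\begin{equation}\label{eq:main}
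\sup_{\xb\in\cS}\Bigl|\sqrt{\lambda_i}\,\widehat\phi_i^{(n)}(\xb)-\theta_i\sqrt{\gamma_i}\,\widetilde\phi_i(\xb)\Bigr|
\prec\frac{\varepsilon_n}{g_i\sqrt{\gamma_i}}.
\end{equation}
\end{theorem}

\begin{remark}\label{rem:full}
Under the same density condition, \cite[Theorem~3.8]{HDK} gives the eigenvalue rate $\psi_n+n^{-1/2}$. For fixed $\delta>0$, indices with $\gamma_i\ge\delta$ and $g_i>0$, and points $\xb\in\cS$, it gives the eigenfunction rate
\[
\psi_n+n^{-1/2}+g_i^{-1}\bigl(\psi_n^{1/2}+n^{-1/2}\bigr).
\]
For these indices $\gamma_i^{-1/2}\le\delta^{-1/2}$, and $\min\{\psi_n,1\}\le\psi_n^{1/2}$ always. In view of Remarks~\ref{rem:ass} and~\ref{rem:rate}, Theorem~\ref{thm:main} therefore implies that theorem at every noise level. The version for general kernels, \cite[Theorem~C.13]{HDK}, follows from Theorem~\ref{thm:general} below. We neither use nor reprove the two-sided estimate of $|\cI|$ in \cite[Proposition~3.4]{HDK}.
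\end{remark}

\appendix

\section{Technical Proofs}\label{sec:proofs}

\subsection{Proofs for Recovery of Pairwise Distances}

Let $\rho_j=(\ab_j^\top\Sigma\ab_j)^{1/2}$ be the standard deviation of $\ws_j^\top\sbf_1$. Since $\Sigma$ is fixed and positive definite, $\rho_j\asymp\|\ab_j\|_2\le1$. Since $q<2$, we also have $\|\ab_j\|_2^q\le\sum_k|a_{jk}|^q$. The compact support of $\mu$ and Assumption~\ref{ass:sparse} therefore give
\begin{equation}\label{eq:rho}
\sup_{\sbf,\sbf'\in\cS}|\ws_j^\top(\sbf-\sbf')|\lesssim\rho_j\lesssim1,
\qquad
\sum_{j=1}^p\rho_j^q\lesssim\sum_{j=1}^p\frac1j\lesssim L.
\end{equation}
The following lemma is all that we need to know about the selection rule.

\begin{lemma}[Kept and discarded directions]\label{lem:select}
With high probability,
\[
\rho_j\gtrsim\sigma\quad\text{for all }j\in\cI,
\qquad
\rho_j\lesssim\sigma+(L/p)^{1/q}\quad\text{for all }j\notin\cI.
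\]
\end{lemma}

\begin{proof}
Put $\kappa_j=\sigma^2+\rho_j^2$ and $\beta=(1+\tau)^{1/3}>1$. If $\kappa_j=0$, then $E_j=0$ almost surely. Otherwise the variables $Y_i=\kappa_j^{-1/2}\ws_j^\top(\xb_i-\E\sbf_1)$ are independent with mean zero and variance one, and $\|Y_i\|_\sg\lesssim1$ by \eqref{eq:rho} and Assumption~\ref{ass:noise}. Moreover, $E_j/\kappa_j=n^{-1}\sum_iY_i^2-(n^{-1}\sum_iY_i)^2$. By Lemma~\ref{lem:bern} with a small constant $t$ and a union bound, with high probability
\[
\kappa_j/\beta\le E_j\le\beta\kappa_j\qquad\text{for all }j\in[p].
\]
By \eqref{eq:rho} and Markov's inequality, at least $p/2\ge s$ indices satisfy $\rho_j^q\lesssim L/p$. Hence
\[
\sigma^2/\beta\le\widehat\sigma^2\lesssim\sigma^2+(L/p)^{2/q}.
\]
If $j\in\cI$, then $\beta(\sigma^2+\rho_j^2)\ge E_j\ge\beta^3\widehat\sigma^2\ge\beta^2\sigma^2$, so $\rho_j^2\ge(\beta-1)\sigma^2$. If $j\notin\cI$, then $\rho_j^2\le\beta E_j<\beta^4\widehat\sigma^2$.
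\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:dist}]
By Lemma~\ref{lem:bern} and a union bound, $\max_{i,j}|\ws_j^\top\zb_i|\le C_0\sigma L$ with high probability. We work on this event and on that of Lemma~\ref{lem:select}. Given $(\xb,\sbf),(\xb',\sbf')\in\cD$, write $\ws_j^\top(\xb-\xb')=d_j+b_j$ with $d_j=\ws_j^\top(\sbf-\sbf')$. Then $|d_j|\lesssim\rho_j$, $|b_j|\lesssim\sigma L$, and
\[
\|\Ps^\top(\xb-\xb')\|_2^2-\|\sbf-\sbf'\|_2^2=\sum_{j\in\cI}b_j(2d_j+b_j)-\sum_{j\notin\cI}d_j^2.
\]
For $j\in\cI$ we have $\sigma\lesssim\rho_j\lesssim1$. Since $\bar q\ge1$ and $\bar q\ge q$, this gives
\[
|b_j(2d_j+b_j)|\lesssim L^2\sigma\rho_j\lesssim L^2\sigma^{2-\bar q}\rho_j^{\bar q}\lesssim L^2\sigma^{2-\bar q}\rho_j^q.
\]
For $j\notin\cI$,
\[
d_j^2\lesssim\rho_j^{2-q}\rho_j^q\lesssim\bigl(\sigma^{2-q}+(L/p)^{2/q-1}\bigr)\rho_j^q.
\]
In both cases the $j$th term is $\lesssim L^{1+2/q}\psi_n\rho_j^q$ in absolute value. Summing over $j$ with \eqref{eq:rho} proves the theorem.
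\end{proof}

\subsection{Proofs for Spectral Convergence}

For $\sbf\in\cS$, let $\Phi(\sbf)=\bigl(\sqrt{\gamma_m}\,\widetilde\phi_m(\sbf)\bigr)_{m\ge1}$, where an entry is zero if $\gamma_m=0$. Let $\Gamma=\operatorname{diag}(\gamma_1,\gamma_2,\dots)$, acting on $\ell^2$. Mercer's theorem (Lemma~\ref{lem:mercer}) and the orthonormality of the $\widetilde\phi_m$ give
\begin{equation}\label{eq:feature}
\langle\Phi(\sbf),\Phi(\sbf')\rangle=k(\sbf,\sbf'),\qquad
\|\Phi(\sbf)\|_2=1,\qquad
\E\,\Phi(\sbf_1)\otimes\Phi(\sbf_1)=\Gamma.
\end{equation}
In particular $\sum_m\gamma_m=1$, so $g_i\le\gamma_i\le\sqrt{\gamma_i}\le1$. Define the kernel error and the sampling error by
\[
\eta_1=\sup_{(\xb,\sbf),(\xb',\sbf')\in\cD}\bigl|\widehat k(\xb,\xb')-k(\sbf,\sbf')\bigr|,
\qquad
\eta_2=\Bigl\|\frac1n\sum_{j=1}^n\Phi(\sbf_j)\otimes\Phi(\sbf_j)-\Gamma\Bigr\|_{\mathrm{HS}},
\]
and set $\eta=\eta_1+\eta_2$. The next result is deterministic. It uses only \eqref{eq:feature} and the fact that $\widehat k$ is positive semidefinite with $\widehat k(\xb,\xb)\le1$.

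\begin{proposition}[Direct comparison]\label{prop:compare}
For every $i\in[n]$ we have $|\lambda_i-\gamma_i|\le\eta$. If $g_i>0$, then for some $\theta_i\in\{-1,1\}$,
\[
\sup_{\xb\in\cS}\Bigl|\sqrt{\lambda_i}\,\widehat\phi_i^{(n)}(\xb)-\theta_i\sqrt{\gamma_i}\,\widetilde\phi_i(\xb)\Bigr|
\le\frac{8\eta}{g_i\sqrt{\gamma_i}}.
\]
\end{proposition}

\begin{proof}
Define $\cT:\R^n\to\ell^2$ by $\cT\ub=n^{-1/2}\sum_ju_j\Phi(\sbf_j)$. Then $\|\cT\|\le1$, the matrix $\cT^*\cT$ has entries $k(\sbf_i,\sbf_j)/n$, and $\cT\cT^*=n^{-1}\sum_j\Phi(\sbf_j)\otimes\Phi(\sbf_j)$. The norm of an $n\times n$ matrix is at most $n$ times its largest absolute entry, so
\begin{equation}\label{eq:two}
\|\cT^*\cT-\Ab\|\le\eta_1,\qquad\|\cT\cT^*-\Gamma\|\le\eta_2.
\end{equation}
As $\cT^*\cT$ and $\cT\cT^*$ have the same nonzero eigenvalues, Weyl's inequality (Lemma~\ref{lem:weyl}) yields $|\lambda_i-\gamma_i|\le\eta$.

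Now let $g_i>0$ and $\vb=\cT\ub_i$. Applying the identity \eqref{eq:key} to $\ub_i$ and using \eqref{eq:two}, we get $\|(\Gamma-\lambda_i)\vb\|_2\le\eta$. Also $\|\vb\|_2^2-\lambda_i=\ub_i^\top(\cT^*\cT-\Ab)\ub_i$. Consequently,
\[
\|(\Gamma-\gamma_i)\vb\|_2\le2\eta,\qquad\bigl|\|\vb\|_2^2-\gamma_i\bigr|\le2\eta.
\]
Write $\vb=v_i\eb_i+\vb^\perp$, where $\eb_i$ is the $i$th coordinate vector and $\vb^\perp\perp\eb_i$. Choose $\theta_i$ so that $\theta_iv_i=|v_i|$. Since $\Gamma$ is diagonal, the first inequality gives $\|\vb^\perp\|_2\le2\eta/g_i$. The second gives $|\|\vb\|_2-\sqrt{\gamma_i}|\le2\eta/\sqrt{\gamma_i}\le2\eta/g_i$. Using $0\le\|\vb\|_2-|v_i|\le\|\vb^\perp\|_2$, we obtain
\begin{equation}\label{eq:vec}
\|\vb-\theta_i\sqrt{\gamma_i}\,\eb_i\|_2
\le\|\vb^\perp\|_2+\bigl(\|\vb\|_2-|v_i|\bigr)+\bigl|\|\vb\|_2-\sqrt{\gamma_i}\bigr|
\le\frac{6\eta}{g_i}.
\end{equation}

It remains to evaluate at $\xb\in\cS$. Put $F=\sqrt{\lambda_i}\,\widehat\phi_i^{(n)}(\xb)$ and $N=n^{-1/2}\sum_j\widehat k(\xb,\xb_j)u_{ij}$. The Cauchy--Schwarz inequality for the positive semidefinite kernel $\widehat k$ gives $N^2\le\widehat k(\xb,\xb)\,\ub_i^\top\Ab\ub_i\le\lambda_i$. Hence $N=\sqrt{\lambda_i}F$ and $|F|\le1$, also when $\lambda_i=0$. On the other hand, $\langle\Phi(\xb),\vb\rangle=n^{-1/2}\sum_jk(\xb,\sbf_j)u_{ij}$. Therefore
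\begin{align*}
|\sqrt{\gamma_i}F-N|&\le|\sqrt{\gamma_i}-\sqrt{\lambda_i}|\le\eta/\sqrt{\gamma_i},\\
|N-\langle\Phi(\xb),\vb\rangle|&\le\eta_1n^{-1/2}\textstyle\sum_j|u_{ij}|\le\eta,\\
|\langle\Phi(\xb),\vb\rangle-\theta_i\gamma_i\widetilde\phi_i(\xb)|&=|\langle\Phi(\xb),\vb-\theta_i\sqrt{\gamma_i}\,\eb_i\rangle|\le6\eta/g_i,
\end{align*}
where the last line uses \eqref{eq:vec}. The three bounds sum to at most $8\eta/g_i$. Dividing by $\sqrt{\gamma_i}$ finishes the proof.
\end{proof}

We next control the two quantities that depend on sampling from $\mu$. Let $t_n=L/\sqrt n$.

\begin{lemma}[Sampling and bandwidth errors]\label{lem:sampling}
Under the hypotheses of Theorem~\ref{thm:main}, with high probability $\eta_2\le2t_n$ and $|h_n-\hs|\le\Delta_n+t_n$.
\end{lemma}

\begin{proof}
Let $G_n^0$ be the empirical distribution function of the numbers $\|\sbf_i-\sbf_j\|_2^2$, $i<j$. Changing one signal changes $\eta_2$, and $G_n^0(t)$ for any given $t$, by at most $2/n$. By Lemma~\ref{lem:bd}, for any fixed $c>0$, each of these variables is within $ct_n$ of its mean with high probability.

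By \eqref{eq:feature}, the operators $\Phi(\sbf_j)\otimes\Phi(\sbf_j)$ are independent with mean $\Gamma$ and Hilbert--Schmidt norm one. Hence $\E\eta_2^2\le1/n$, and the first claim follows.

For the second claim, $\E G_n^0(t)=G(t)$. The density condition gives $G(\hs)=\omega$ and $G(\hs\pm t_n)=\omega\pm(\nu(\hs)+o(1))t_n$. Taking $c=\nu(\hs)/2$, we find that with high probability
\[
G_n(\hs-t_n-\Delta_n)\le G_n^0(\hs-t_n)<\omega<G_n^0(\hs+t_n)\le G_n(\hs+t_n+\Delta_n).
\]
The outer inequalities hold by the definition of $\Delta_n$. Thus $|h_n-\hs|\le\Delta_n+t_n$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:compare}, it suffices to show that $\eta\prec\varepsilon_n$. For $0<h\le h'$ and $b\ge0$, put $y=e^{-b/h}$ and $\vartheta=h/h'$. Concavity gives $y^\vartheta\le1-\vartheta+\vartheta y$, so
\[
0\le e^{-b/h'}-e^{-b/h}=y^\vartheta-y\le1-\vartheta=(h'-h)/h'.
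\]
Apply this with $\{h,h'\}=\{h_n,\hs\}$, and use $|e^{-b/\hs}-e^{-a/\hs}|\le|b-a|/\hs$ for $a,b\ge0$. Since both kernels take values in $[0,1]$, we get
\[
\eta_1\le\min\Bigl\{1,\frac{|h_n-\hs|+\Delta_n}{\hs}\Bigr\}.
\]
This also holds when $h_n=0$, because the right side is then $1$. By Lemma~\ref{lem:sampling}, with high probability $\eta\lesssim\min\{\Delta_n,1\}+t_n$. Theorem~\ref{thm:dist} now gives $\eta\prec\varepsilon_n$.
\end{proof}

The Gaussian form of the kernel was used only to bound $\eta_1$. We finish by carrying out this step for the class of kernels in \cite[Assumption~C.11]{HDK}.

\begin{assumption}[Kernel regularity]\label{ass:f}
The fixed function $f:[0,\infty)\to\R$ is bounded, and $f(\|\cdot-\cdot\|_2)$ is positive semidefinite in every dimension. For all $t,u\ge0$, with $0^0=1$,
\[
|f(t)-f(u)|\lesssim\bigl(t^{\zeta(t)}+u^{\zeta(u)}\bigr)|t-u|^{\chi(t,u)}.
\]
Here $\zeta\le0$ on $(1,\infty)$, $\zeta_0:=\inf_{[0,1]}\zeta\ge0$, $\chi\le1$, and $\tau_0:=\inf\chi>0$.
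\end{assumption}

\begin{theorem}[Spectral convergence with general $f$]\label{thm:general}
Let $f$ satisfy Assumption~\ref{ass:f}, and put $\xi=\min\{\tau_0,(\tau_0+\zeta_0)/2\}$. Then Theorem~\ref{thm:main} holds for the kernels
\[
\widehat k(\xb,\xb')=f\bigl(\|\Ps^\top(\xb-\xb')\|_2/\sqrt{h_n}\bigr),\qquad
k(\sbf,\sbf')=f\bigl(\|\sbf-\sbf'\|_2/\sqrt{\hs}\bigr),
\]
with $\varepsilon_n=\min\{\psi_n,1\}^\xi+n^{-\tau_0/2}$.
\end{theorem}

Since $\min\{\psi_n,1\}^\xi$ is at most $\psi_n^\xi$ and at most $\psi_n^{\xi/2}$, this implies \cite[Theorem~C.13]{HDK}, as in Remark~\ref{rem:full}.

\begin{proof}
Positive semidefiniteness gives $|f|\le f(0)$. The case $f\equiv0$ is trivial, so after rescaling we may assume $f(0)=1$. We first derive a H\"older bound that is also used in \cite{DM,HDK}. For $t\ne u$, let $m=\min\{1,t+u\}$ and $d=\min\{1,|t-u|\}$, so that $0<d\le m\le1$. Then $|f(t)-f(u)|\lesssim m^{\zeta_0}d^{\tau_0}$. This follows from the inequality in Assumption~\ref{ass:f} if $|t-u|\le1$, and from boundedness otherwise. Since $m^{\zeta_0}d^{\tau_0}\le m^{\zeta_0+\tau_0-\xi}d^\xi\le(md)^\xi$, we conclude that
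\begin{equation}\label{eq:holder}
|f(t)-f(u)|\lesssim\min\bigl\{|t^2-u^2|^\xi,\ |t-u|^{\tau_0}\bigr\}.
\end{equation}
In particular $k$ is continuous, so \eqref{eq:feature}, Proposition~\ref{prop:compare} and Lemma~\ref{lem:sampling} apply unchanged.

For two elements of $\cD$, let $a\lesssim1$ be the clean squared distance and $b$ the projected one. If $h_n\ge\hs/2$, then \eqref{eq:holder} gives
\[
\bigl|f(\sqrt{b/h_n})-f(\sqrt{a/h_n})\bigr|\lesssim\Delta_n^\xi,
\qquad
\bigl|f(\sqrt{a/h_n})-f(\sqrt{a/\hs})\bigr|\lesssim|h_n-\hs|^{\tau_0}.
\]
Thus $\eta_1\lesssim\min\{1,\Delta_n^\xi+|h_n-\hs|^{\tau_0}\}$. This also holds if $h_n<\hs/2$, because $\eta_1\le2$. As $\xi\le\tau_0\le1$, Lemma~\ref{lem:sampling} yields $\eta\lesssim\min\{\Delta_n,1\}^\xi+t_n^{\tau_0}$ with high probability. Theorem~\ref{thm:dist} and Proposition~\ref{prop:compare} complete the proof.
\end{proof}

\section{Concentration Inequalities and Standard Spectral Facts}\label{sec:tools}

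The proofs quote the following four results.

\begin{lemma}[Sub-Gaussian and Bernstein bounds; {\cite[Sections~2.5--2.8]{Ver}}]\label{lem:bern}
If $\|Y\|_\sg\le K$, then $\Prob(|Y|>Kt)\le2e^{-t^2}$ for $t>0$. If $Y_1,\dots,Y_n$ are independent with mean zero, variance one and $\|Y_i\|_\sg\le K$, then for $0<t\le1$,
\[
\Prob\Bigl(\Bigl|\frac1n\sum_iY_i\Bigr|>t\Bigr)+\Prob\Bigl(\Bigl|\frac1n\sum_iY_i^2-1\Bigr|>t\Bigr)\le4e^{-cnt^2},
\]
where $c>0$ depends only on $K$.
\end{lemma}

\begin{lemma}[Bounded differences; {\cite[Theorem~6.2]{BLM}}]\label{lem:bd}
Let $Z$ be a function of $n$ independent random variables that changes by at most $2/n$ when any one of them is altered. Then $\Prob(|Z-\E Z|>t)\le2e^{-nt^2/2}$ for $t>0$.
\end{lemma}

\begin{lemma}[Mercer's theorem; {\cite[Theorem~4.49]{SC}}]\label{lem:mercer}
Let $k$ be a continuous positive semidefinite kernel on a compact metric space, equipped with a Borel probability measure of full support. Let $\gamma_m$ be the positive eigenvalues of its integral operator, listed with multiplicity. The corresponding orthonormal eigenfunctions $\phi_m$ have continuous versions, and $k(x,y)=\sum_m\gamma_m\phi_m(x)\phi_m(y)$ for all $x,y$.
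\end{lemma}

\begin{lemma}[Weyl's inequality; see, e.g., {\cite[Proposition~2]{SZ}}]\label{lem:weyl}
For compact positive semidefinite operators $\mathcal A$ and $\mathcal B$ on a Hilbert space, the $i$th largest eigenvalues of $\mathcal A$ and $\mathcal B$ differ by at most $\|\mathcal A-\mathcal B\|$.
\end{lemma}

\end{document}
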